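\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\G}{\mathcal{G}}
\newcommand{\so}{s_\circ}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asymptotically exact and adaptive confidence balls\\
for distributed kernel ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divide-and-conquer kernel ridge regression averages estimators fitted on $P$
blocks of a sample of size $n$. Avanesov (2020) proposed to obtain an
$L_2$-confidence ball by resampling these estimators. For a kernel of
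smoothness $s$, his guarantee needs $P\gg n^{2/(2s+1)}$, $s>3/2$ and an
undersmoothed estimator. We first find necessary and sufficient conditions for
the consistency of that bootstrap. The threshold for $P$ is $n^{1/(2s+1)}$, and
the regression function must be smoother than the kernel by $1/4$, which
corrects the published statement. We then give a bootstrap that is free of both
restrictions. Its coverage tends to the nominal level uniformly over balls of
the reproducing kernel Hilbert space, for every $s>1/2$, however slowly $P$
diverges, and up to a polynomially larger number of blocks than before. The
radius has the minimax order. With a data-driven penalty it adapts to
smoothness in $[s,2s)$, and no honest ball can adapt beyond $2s$. The method
uses one round of communication, needs no knowledge of the design distribution,
and allows heteroscedastic noise with four moments.
\end{abstract}

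\section{Introduction}

Kernel ridge regression (KRR), whose estimate is also the posterior mean in
Gaussian process regression, is a standard tool of nonparametric statistics. We
study it for i.i.d.\ observations
\[
  y_i=f^*(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\]
where the covariates have an unknown law $\pi$ with compact support
$\mathcal X\subset\mathbb R^d$. An exact fit takes $O(n^3)$ operations.
Averaging the fits from $P$ disjoint blocks takes $O(n^3/P^2)$ operations and
keeps the minimax rate if $P$ is not too large \cite{ZDW,LGZ}. Our subject is
the construction of an $L_2(\pi)$-ball around the average that contains $f^*$
with a prescribed probability.

The closest earlier work is that of Avanesov \cite{Av20}, who resamples the
local fits with replacement. Let the eigenvalues of the kernel decay as
$j^{-2s}$, let $f^*$ have smoothness $\so>s$, and put $N=n^{1/(2s+1)}$.
Theorem~3 of \cite{Av20} bounds the Kolmogorov distance between the true and the
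bootstrap law of the error by a multiple of
\begin{equation}\label{eq:old}
  \bigl(N^2P^{-1}\log^2n\bigr)^{\frac{4s-1}{8s}}+N^{-2\min\{s,\,\so-s\}}.
\end{equation}
It is used together with the condition $P\le cn/(N^2\log n)$, which leaves no
admissible $P$ when $s\le3/2$. The requirement $\so>s$ makes the ball
polynomially larger than the minimax rate.

Other distributed methods give guarantees of a different kind. Shang, Hao and
Cheng \cite{SHC} aggregate credible balls, and obtain conservative coverage in
$L_2$ and nominal coverage in a weaker norm. Hadji, Hesselink and Szab\'o
\cite{HHS} prove that aggregated credible balls, inflated by a diverging factor,
have coverage tending to one. They assume a uniform design and Gaussian noise of
known variance. The sequel \cite{Av21} treats finitely many predictions, and
\cite{SV} bootstraps non-distributed KRR in the RKHS norm.

Without the distributed constraint, the classical way to avoid undersmoothing is
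to estimate the loss of the centre \cite{Li,BD,JL,CL,RV}. This gives honest
balls that adapt over a range of smoothness $[s,2s]$. For random design
regression, Robins and van der Vaart \cite{RV} split the sample and assume that
$\pi$ is known. Unknown designs are treated in binary regression by Mukherjee
and Sen \cite{MS} and, without smoothness of the design, by Aronow and Lopatto
\cite{AL}.

Our main contribution is a bootstrap of the local fits with asymptotically exact
coverage and a rate-optimal radius (Theorems~\ref{th:main} and~\ref{th:size}).
We take the principle of loss estimation from the papers just cited. The
resampling scheme is McCarthy's half-sampling \cite{McC}, which was used in
high-dimensional testing by Wang and Xu \cite{WX}. What is new is that local
ridge fits at two penalties determine both the loss and the law of the error in
estimating it. No separate sample of responses is needed, and neither the noise
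variance nor the spectrum of the kernel is estimated. We also determine exactly
when the original bootstrap is consistent (Theorem~\ref{th:old}). This shows
that the algorithm has to be changed, and that \eqref{eq:old} is false for
$s<\so<s+1/4$. Up to logarithms, the results compare as follows.

\begin{center}
\begin{tabular}{lllll}
\hline
 & blocks & kernel & truth & radius\\
\hline
\cite{Av20}, as stated & $N^2\ll P\ll n/N^2$ & $s>3/2$ & $\so>s$ & suboptimal\\
Theorem~\ref{th:old} & $N\ll P\ll n/N$ & $s>1/2$ & $\so\ge s+1/4$ & suboptimal\\
Theorems~\ref{th:main}, \ref{th:size} & $1\ll P\ll n/N^{1+1/(2s+1)}$ & $s>1/2$
 & $\so\ge s$ & minimax at $\so=s$\\
Corollary~\ref{cor:range}(b) & $1\ll P\le n/N^{3/2}$ & $s>1/2$ & $\so\ge s$
 & minimax for $\so<2s$\\
\hline
\end{tabular}
\end{center}

\subsection{Notation}

The norm and inner product of $L_2(\pi)$ are $\|\cdot\|_2$ and
$\ip{\cdot}{\cdot}$, and $\pi g=\int g\,d\pi$. The kernel $k$ is continuous and
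positive semidefinite. Its positive Mercer eigenvalues are
$\mu_1\ge\mu_2\ge\dots$, with orthonormal eigenfunctions $\phi_j$. Its
reproducing kernel Hilbert space (RKHS) $\Hk$ has norm $\|\cdot\|_k$ and inner
product $\ip{\cdot}{\cdot}_k$. For $\so\ge s$, the space $\mathcal H^{\so}$
consists of those $f\in\Hk$ for which
$\|f\|_{\mathcal H^{\so}}^2=\sum_j\mu_j^{-\so/s}\ip{f}{\phi_j}^2$ is finite, so
$\mathcal H^s=\Hk$. For a penalty $t>0$ we put
\[
  f_t=\sum_j\frac{\mu_j}{\mu_j+t}\ip{f^*}{\phi_j}\phi_j,\qquad D(t)=t^{-1/(2s)}.
\]
The classical penalty is $\rho_0=n^{-2s/(2s+1)}$. Note that $\rho_0=N/n$ and
$D(\rho_0)=N$. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$,
and $\Phi$ is the standard normal distribution function.

Throughout, $\|f^*\|_k\le B$ for a constant $B$ that the algorithm does not use.
Positive constants $c,C$ may change from line to line. They depend only on $B$
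and on the constants in the assumptions below, and the same is true of the
constants implicit in $\asymp$.

\section{The algorithm}

Partition the sample into blocks $S_1,\dots,S_P$ of common size $S=n/P$. For a
penalty $t$, the local fits, their average and its loss are
\[
  \hat f_{p,t}=\arg\min_{f\in\Hk}\Bigl\{\frac1S\sum_{i\in S_p}(y_i-f(X_i))^2
  +t\|f\|_k^2\Bigr\},\qquad
  \bar f_t=\frac1P\sum_{p=1}^P\hat f_{p,t},\qquad
  \ell_t=\|\bar f_t-f^*\|_2^2 .
\]
The method of \cite{Av20} draws $P$ times with replacement from
$\{\hat f_{p,\rho_0}\}_p$ and forms the average $\bar f^\sharp$ of the draws.
The squared radius is a quantile of $\|\bar f^\sharp-\bar f_{\rho_0}\|_2^2$
under the resampling law $\PP^\sharp$. This statistic does not see the bias.
Moreover, the random multiplicities of the draws inflate its variance.

To account for the bias, we use a second penalty $\lambda\ll\rho$ and the
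identity
\begin{equation}\label{eq:id}
  \ell_\rho=\|\bar f_\rho-\bar f_\lambda\|_2^2
  +2\ip{\bar f_\rho-f^*}{\bar f_\lambda-f^*}-\|\bar f_\lambda-f^*\|_2^2 .
\end{equation}
The first term does not involve $f^*$. Each of the other two contains the nearly
centred factor $\bar f_\lambda-f^*$, and only these two are bootstrapped. To
avoid the inflation of the variance, we pair the blocks and keep one block from
each pair.

Let $P=2Q$ be even. Choose $\lambda=J^{-2s}$ with $J\ge N$, and a grid
$\G\subset\{2^i\rho_0:i=0,1,\dots\}\cap(0,1]$ that contains $\rho_0$. Let
$\pi_m$ be the empirical measure of $m\ge N^2$ further covariates, drawn from
$\pi$ independently of the sample. Since $N^2=o(n)$, they can be withheld from
the data at negligible cost. Write $\|\cdot\|_m$ and $\ip{\cdot}{\cdot}_m$ for
the norm and inner product of $L_2(\pi_m)$. If $\pi$ is known, one may use it in
place of $\pi_m$.

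\begin{enumerate}
\item For $t\in\G\cup\{\lambda\}$, compute the local fits and the differences
$d_{j,t}=(\hat f_{2j-1,t}-\hat f_{2j,t})/P$, $j\le Q$.
\item Under the bootstrap law $\PP^\flat$, let $e_1,\dots,e_Q$ be independent
uniform signs, and put $\xi_t^\flat=\sum_je_jd_{j,t}$. Thus
$\bar f_t+\xi^\flat_t$ is the average over a random half of the blocks. Define
\[
  \ell^\flat_\rho=\|\bar f_\rho-\bar f_\lambda\|_m^2
  +2\ip{\xi^\flat_\rho}{\xi^\flat_\lambda}_m-\|\xi^\flat_\lambda\|_m^2 .
\]
\item Let $\hat\rho$ be the smallest minimizer over $\G$ of the loss estimate
\[
  \hat\ell_\rho=\E^\flat\ell^\flat_\rho=\|\bar f_\rho-\bar f_\lambda\|_m^2
  +\sum_{j=1}^Q\ip{2d_{j,\rho}-d_{j,\lambda}}{d_{j,\lambda}}_m .
\]
\item For a level $\beta\in(0,1)$, put
$q_\beta^\flat=\inf\{x:\PP^\flat(\ell^\flat_{\hat\rho}\le x)\ge\beta\}$ and
return
\[
  \mathcal C_\beta=\bigl\{f:\|\bar f_{\hat\rho}-f\|_2^2\le q^\flat_\beta\bigr\}.
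\]
\end{enumerate}
The radius is $r^\flat_\beta=\max\{q^\flat_\beta,0\}^{1/2}$. If
$q^\flat_\beta<0$, the ball is empty and we count this as a failure to cover.
With $\G=\{\rho_0\}$ the centre is the estimator of \cite{Av20}. The
undersmoothed fit $\bar f_\lambda$ serves only for calibration.

\begin{remark}
One eigendecomposition of a local Gram matrix gives all the fits on that block.
Each block then reports their values at the $m$ auxiliary points, in a single
round. For $m=\lceil N^2\rceil$, under the conditions of Theorem~\ref{th:main},
the total cost remains $O(n^3/P^2)$. A bootstrap draw costs $O(Pm)$ and involves
no refitting.
\end{remark}

\section{Theoretical analysis}

\subsection{Assumptions}

The following three assumptions are in force in all results on regression.

\begin{assumption}[Polynomial eigendecay]\label{as:eig}
For some $s>1/2$ we have $\mu_j\asymp j^{-2s}$.
\end{assumption}

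\begin{assumption}[Bounded leverage]\label{as:lev}
For all $t\in(0,1]$ and $x\in\mathcal X$,
\[
  \sum_j\frac{\mu_j}{\mu_j+t}\,\phi_j(x)^2\le C_\phi D(t).
\]
\end{assumption}

Uniformly bounded eigenfunctions, which are assumed in \cite{Av20}, imply
Assumption~\ref{as:lev}. So does the interpolation inequality
$\|u\|_\infty\le C\|u\|_2^{1-1/(2s)}\|u\|_k^{1/(2s)}$. Hence both assumptions
hold for a Mat\'ern kernel of Sobolev order $sd$ on a bounded Lipschitz domain,
whenever $\pi$ has a density bounded away from zero and infinity. The density
need not be smooth.

\begin{assumption}[Four moments]\label{as:noise}
Almost surely $\E[\varepsilon_1|X_1]=0$,
$\E[\varepsilon_1^2|X_1]\ge\underline\sigma^2>0$ and
$\E[\varepsilon_1^4|X_1]\le\bar\sigma^4$.
\end{assumption}

This replaces the sub-Gaussian noise of constant variance in \cite{Av20}.

\subsection{Theoretical results}

We begin with the original bootstrap. Put
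\[
  \mathrm R^\sharp=\sup_x\Bigl|\PP(\ell_{\rho_0}\le x)
  -\PP^\sharp\bigl(\|\bar f^\sharp-\bar f_{\rho_0}\|_2^2\le x\bigr)\Bigr|,
  \qquad
  \theta_n=\frac{n}{\sqrt N}\|f^*-f_{\rho_0}\|_2^2 .
\]

\begin{theorem}\label{th:old}
Let $S/(N\log n)\to\infty$. Then $\mathrm R^\sharp\to0$ in probability if and
only if
\[
  P/N\to\infty\qquad\text{and}\qquad\theta_n\to0 .
\]
In that case the coverage of the ball of \cite{Av20} tends to its nominal level.
If $P/N\to\infty$ and $\theta_n\to\infty$, the coverage tends to zero.
\end{theorem}

The proof is in Appendix~\ref{app:old}. The condition $P/N\to\infty$ parallels
the condition that the dimension be of smaller order than the sample size in
approximations of sample means over balls \cite{FK}.

\begin{corollary}\label{cor:quarter}
Let $S/(N\log n)\to\infty$ and $\so\ge s$. The bootstrap of \cite{Av20} is
consistent for every fixed $f^*\in\mathcal H^{\so}$ if and only if
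$P/N\to\infty$ and $\so\ge s+1/4$.
\end{corollary}

\begin{proof}
With $r=1+1/(4s)<2$ and $x_j=\mu_j/\rho_0$ we have
\[
  \theta_n=\sum_j\frac{x_j^r}{(1+x_j)^2}\,\mu_j^{-r}\ip{f^*}{\phi_j}^2 .
\]
If $\so\ge s+1/4$, this tends to zero by dominated convergence. Otherwise take
$\so<s_1<s+1/4$ and $\ip{f^*}{\phi_j}=j^{-s_1-1/2}$. Then
$f^*\in\mathcal H^{\so}$, and the terms with $j\ge N$ give
$\theta_n\ge cN^{2s+1/2-2s_1}\to\infty$.
\end{proof}

Take this last function, with trigonometric eigenfunctions, uniform design,
Gaussian noise, $\so>s>3/2$ and $P\asymp\sqrt n$. Then \eqref{eq:old} tends to
zero, yet so does the coverage. The reason is that the squared bias must be
small relative to $\sqrt N/n$, the standard deviation of the loss. The second
term of \eqref{eq:old} compares it with $N/n$, the order of the mean.

We now turn to the new bootstrap. The proof has three steps. First, by
\eqref{eq:id}, the error $\ell_\rho-\hat\ell_\rho$ is close to a degenerate
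quadratic form in the local fits at penalty $\lambda$. This form has order
$\sqrt J/n$. Second, the form does not depend on $\rho$, so the approximation
survives the selection of $\hat\rho$. Third, the form and its bootstrap version
are close to the same normal law. The quantity we control is
\[
  \mathrm R^\flat=\sup_x\Bigl|\PP(\ell_{\hat\rho}-\hat\ell_{\hat\rho}\le x)
  -\PP^\flat(\ell^\flat_{\hat\rho}-\hat\ell_{\hat\rho}\le x)\Bigr| .
\]

\begin{theorem}\label{th:main}
There are constants $C_0,C$ with the following property. Let $N\le J\le N^{3/2}$
and $S\ge C_0J\log n$, and put
\[
  \delta=P^{-1/3}+\Bigl(\frac{|\G|N}{J}\Bigr)^{1/4},\qquad
  \gamma=\frac{n}{J^{2s+1/2}}+\frac{N^{3/2}}{S}\Bigl(\frac NJ\Bigr)^{s-1/2}.
\]
Then $\mathrm R^\flat\le C(\delta+\gamma)$ with probability at least
$1-C\delta$, and
\[
  \sup_{\|f^*\|_k\le B}\ \sup_{0<\beta<1}\
  \bigl|\PP(f^*\in\mathcal C_\beta)-\beta\bigr|\le C(\delta+\gamma).
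\]
\end{theorem}

The next result says that the squared radius is close to the smallest loss on
the grid, with leading constant one.

\begin{theorem}\label{th:size}
In the setting of Theorem~\ref{th:main}, fix $\beta$ and let $\delta\to0$. Then,
uniformly over $\|f^*\|_k\le B$, both $q^\flat_\beta$ and $\ell_{\hat\rho}$
equal
\[
  \min_{\rho\in\G}\ell_\rho+O_{\PP}\bigl((1+\gamma)\sqrt J/n\bigr),
\]
and $(1+\gamma)\sqrt J/n=o(n^{-2s/(2s+1)})$. If $\G=\{\rho_0\}$, then
$r^\flat_\beta/\|\bar f_{\rho_0}-f^*\|_2\to1$ in probability.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:new}. Two explicit choices of $J$
give the ranges announced in the introduction.

\begin{corollary}\label{cor:range}
Let $P\to\infty$ at any speed. In each of the following cases the coverage of
$\mathcal C_\beta$ tends to $\beta$ uniformly over $\|f^*\|_k\le B$.
\begin{enumerate}
\item[(a)] $S\ge N^{1+1/(2s+1)}\log^2n$ and $J=N^{1+1/(2s+1)}\sqrt{\log n}$. In
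this case $r^\flat_\beta=O_\PP(n^{-s/(2s+1)})$.
\item[(b)] $S\ge N^{3/2}$, the grid $\G$ is the full dyadic grid, and
$J=\omega_nn^{2/(4s+1)}$, where $\omega_n\to\infty$ and $\omega_n\le\log n$. In
this case, for every $\so\in[s,2s]$ and uniformly over balls of
$\mathcal H^{\so}$,
\[
  r^\flat_\beta=O_\PP\bigl(n^{-\so/(2\so+1)}+\omega_n^{1/4}n^{-2s/(4s+1)}\bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Note that $n^{2/(4s+1)}=N^{1+1/(4s+1)}$ and $|\G|\le C\log n$. So in both cases
the conditions of Theorem~\ref{th:main} hold for large $n$, and $\delta\to0$.
The first term of $\gamma$ vanishes because $J/n^{2/(4s+1)}\to\infty$. The
second is at most $(N/J)^{s-1/2}$ in case (b). In case (a) it equals
$(J/S)N^{s+1}J^{-s-1/2}$, which is at most $J/S$. Hence $\gamma\to0$. By
Lemmas~\ref{le:bias} and~\ref{le:mom},
\[
  \E\ell_\rho\le C\bigl(\rho^{\so/s}\|f^*\|^2_{\mathcal H^{\so}}+D(\rho)/n\bigr).
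\]
Apply Theorem~\ref{th:size}, bounding the minimum at $\rho=\rho_0$ in case (a)
and at a grid point $\rho\asymp n^{-2s/(2\so+1)}$ in case (b).
\end{proof}

Both cases contain the entire range of $P$ allowed in \cite{Av20}. For example,
when $s=2$ that range is $n^{2/5}\ll P\ll n^{3/5}$, whereas (a) gives
$1\ll P\ll n^{19/25}$, up to logarithms. When $s=1$ the former range is empty
and the latter is $1\ll P\ll n^{5/9}$.

In case (b) the radius has the minimax order $n^{-\so/(2\so+1)}$ simultaneously
for all $\so\in[s,2s)$. At $\so=2s$ it loses only the factor $\omega_n^{1/4}$,
which may diverge arbitrarily slowly. The term $n^{-2s/(4s+1)}$ cannot be
improved, even by a non-distributed method that knows $\pi$ and the noise law
(Lemma~\ref{le:lower}).

\section{Conclusion and future work}

Resampling the local fits with replacement is consistent exactly when the number
of blocks dominates the effective dimension and the squared bias is negligible
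against the fluctuations of the loss. Half-sampling at two penalties removes
both requirements at the same order of fitting cost. It gives honest balls with
asymptotically exact coverage and adaptive radius.

The gain lies in the range of validity and in the size of the ball. We have not
optimized the exponents in $\delta$, and for large $s$ and $P$ this quantity
decays more slowly than the first term of \eqref{eq:old}. We also do not claim
that the upper limits on $P$ in Corollary~\ref{cor:range} are sharp.
Theorem~\ref{th:size} recovers the loss with relative error $o_\PP(1)$ as soon
as $P\to\infty$ and $S\gg N\log n$, but our proof of exact coverage needs
somewhat larger blocks. Closing this gap and studying the method numerically are
left for future work.

\appendix

\section{Bias and moments of a local estimator}\label{app:local}

In this appendix we consider one block, indexed by $1,\dots,S$, and one penalty
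$t\in(0,1]$. We write $D=D(t)$ and assume that $S\ge C_0D\log n$ and that $n$ is
large.

Let $k_i=k(X_i,\cdot)$. Define the following operators on $\Hk$:
\[
  L=\E\,k_1\otimes k_1,\quad \hat L=\frac1S\sum_ik_i\otimes k_i,\quad
  M=(\hat L+t)^{-1},\quad M_-=(\hat L-S^{-1}k_1\otimes k_1+t)^{-1}.
\]
Then $\ip{Lu}{v}_k=\ip uv$. We use the mutually dual norms
\[
  \|u\|_{(t)}=\|(L+t)^{1/2}u\|_k=(\|u\|_2^2+t\|u\|_k^2)^{1/2},\qquad
  \|v\|_*=\|(L+t)^{-1/2}v\|_k .
\]
Assumption~\ref{as:lev} says that
\begin{equation}\label{eq:sup}
  \|k(x,\cdot)\|_*^2\le C_\phi D,\qquad\text{or equivalently}\qquad
  \|u\|_\infty^2\le C_\phi D\,\|u\|_{(t)}^2 .
\end{equation}
Put $h=f^*-f_t=t(L+t)^{-1}f^*$. Then $Lh=tf_t$ and $\|h\|_k\le B$, and so
$\|h\|_\infty\le C$. Expanding in eigenfunctions gives
\begin{equation}\label{eq:h}
  \|h\|_2^2\le t^{\so/s}\|f^*\|_{\mathcal H^{\so}}^2\quad\text{for }s\le\so\le2s;
  \qquad\text{in particular }\|h\|_2^2\le tB^2 .
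\end{equation}
The normal equations give
\begin{equation}\label{eq:dec}
  \hat f_t-f_t=M(Z_1+Z_2),\qquad Z_1=\frac1S\sum_i\varepsilon_ik_i,\qquad
  Z_2=\frac1S\sum_i\bigl(h(X_i)k_i-Lh\bigr).
\end{equation}
Finally, let
\[
  \Delta=\|(L+t)^{-1/2}(\hat L-L)(L+t)^{-1/2}\|,\qquad
  \Gamma=\|(L+t)^{1/2}M_-(L+t)^{1/2}\|,\qquad\Omega=\{\Delta\le1/4\}.
\]
Since $M\preceq M_-$, both $\|Mv\|_{(t)}$ and $\|M_-v\|_{(t)}$ are at most
$\Gamma\|v\|_*$.

\begin{lemma}\label{le:design}
For $0<x\le1$ we have $\PP(\Delta>x)\le CD\exp(-cSx^2/D)$. If $C_0$ is large
enough, then $\PP(\Omega^c)\le Ct^8n^{-2}$, and $\Gamma\le2$ on $\Omega$. We
always have $\Gamma+\Delta\le C/t$. In particular $\E\Gamma^2\le C$.
\end{lemma}

\begin{proof}
Put $z_i=(L+t)^{-1/2}k_i$ and $Y_i=z_i\otimes z_i-\E\,z_i\otimes z_i$. By
\eqref{eq:sup}, $\|Y_i\|\le C_\phi D$ and
$\E Y_i^2\preceq C_\phi D\,L(L+t)^{-1}$. The last operator has norm $\asymp D$
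and trace at most $CD^2$. Lemma~\ref{le:bern} gives the tail bound. Since
$D\le n$ and $t\ge n^{-2s}$, the bound on $\PP(\Omega^c)$ follows for large
$C_0$. On $\Omega$,
\[
  (L+t)^{-1/2}M_-^{-1}(L+t)^{-1/2}\succeq(3/4-C_\phi D/S)I\succeq I/2 .
\]
The deterministic bounds follow from $\|M_-\|\le1/t$ and $D\le1/t$.
\end{proof}

The next lemma controls the bias $b_t=\E\hat f_t-f^*$. Its last claim improves
on the Cauchy--Schwarz inequality, and this is what makes the cross term in
\eqref{eq:id} nearly unbiased. The leave-one-out device in the proof is
standard; see for instance \cite{MR}.

\begin{lemma}\label{le:bias}
We have $\|b_t\|_k\le B$ and $\|b_t\|_2\asymp\|h\|_2$. For every $u\in\Hk$,
\[
  |\ip{b_t}{u}|\le C\Bigl(t\|u\|_k+\frac DS\sqrt t\,\|u\|_2\Bigr).
\]
\end{lemma}

\begin{proof}
The first claim follows from $b_t=-t\,\E[M]f^*$. Put $g=h(X_1)k_1-Lh$. This
vector is centred and independent of $M_-$. By \eqref{eq:dec} and
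exchangeability,
\[
  b_t+h=\E[Mg]=\E[(M-M_-)g].
\]
Let $\|v\|_*\le1$. By the Sherman--Morrison formula and \eqref{eq:sup},
\begin{align*}
  |\ip{(M-M_-)g}{v}_k|
  &=\frac{|\ip{M_-k_1}{v}_k\,\ip{M_-k_1}{g}_k|}{S+\ip{M_-k_1}{k_1}_k}\\
  &\le\frac1S\,|(M_-v)(X_1)|\,
  \bigl(C_\phi\Gamma D\,|h(X_1)|+|(M_-Lh)(X_1)|\bigr).
\end{align*}
We have $\|M_-v\|_2\le\Gamma$ and
$\|M_-Lh\|_2\le\Gamma\|Lh\|_*\le\Gamma\|h\|_2$. Integrate first over $X_1$,
using Cauchy--Schwarz, and then over the other covariates. The supremum over $v$
gives
\[
  \|b_t+h\|_2\le\|b_t+h\|_{(t)}\le C\,\frac DS\,\|h\|_2\,\E\Gamma^2
  \le C\,\frac DS\,\|h\|_2 .
\]
As $D/S\le1/(C_0\log n)$, this proves the second claim. The third follows from
the same display, \eqref{eq:h}, and $|\ip hu|=t|\ip{f_t}{u}_k|\le tB\|u\|_k$.
\end{proof}

Let $\zeta=\sqrt S(\hat f_t-\E\hat f_t)$, and let $V$ be its covariance operator
on $L_2(\pi)$.

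\begin{lemma}\label{le:mom}
For all $u\in L_2(\pi)$ and $x\in\mathcal X$,
\[
  \E\ip{\zeta}{u}^4\le C\|u\|_2^4,\qquad \E\zeta(x)^4\le CD^2,\qquad
  \E\|\zeta\|_2^4\le CD^2 .
\]
If $t\le\rho_0$, then $\tr V\asymp\tr V^2\asymp D$.
\end{lemma}

\begin{proof}
Let $\|v\|_*\le1$. We have
$\ip{MZ_1}{v}_k=S^{-1}\sum_i\varepsilon_i(Mv)(X_i)$ and $M\hat LM\preceq M$.
Therefore
\[
  \E\bigl[\ip{MZ_1}{v}_k^4\,\big|\,X_1,\dots,X_S\bigr]
  \le CS^{-2}\ip{\hat LMv}{Mv}_k^2\le CS^{-2}\Gamma^2 .
\]
By \eqref{eq:sup} and \eqref{eq:h}, $\E\|h(X_1)k_1\|_*^2\le CDt\le C$ and
$\E\|h(X_1)k_1\|_*^4\le CD^2t\le CD$. Hence $\E\|Z_2\|_*^4\le CS^{-2}$ by
\eqref{eq:four} below. Also $\|Z_2\|_*^2\le CD$ always. Splitting according to
$\Omega$, we get
\begin{equation}\label{eq:Z2}
  \E\|MZ_2\|_{(t)}^4\le CS^{-2}+Ct^{-4}D^2\,\PP(\Omega^c)\le CS^{-2}.
\end{equation}
Thus $\E\ip{\zeta}{v}_k^4\le C\|v\|_*^4$ for every $v\in\Hk$. With respect to
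$\|\cdot\|_{(t)}$, the functional $\ip{\cdot}{u}$ has norm at most $\|u\|_2$,
and evaluation at $x$ has norm at most $(C_\phi D)^{1/2}$. This gives the first
two bounds, and Jensen's inequality gives the third. In particular $\|V\|\le C$
and $\tr V^2\le C\tr V\le CD$.

For the lower bounds take $v=\mu_j\phi_j$, so that
$\ip{\cdot}{v}_k=\ip{\cdot}{\phi_j}$. We bound the variance below by the
expected conditional variance given the design. We then apply Cauchy--Schwarz to
the form $\E\ip{\hat L\,\cdot}{\cdot}_k$, noting that
$\E\ip{\hat L\phi_j}{\phi_j}_k=1$. The result is
\[
  \ip{V\phi_j}{\phi_j}\ge\underline\sigma^2\,\E\ip{\hat LMv}{Mv}_k
  \ge\underline\sigma^2\bigl(\E\ip{\hat LMv}{\phi_j}_k\bigr)^2 .
\]
The quantity $\ip{\hat LMv}{\phi_j}_k=1-t\mu_j\ip{M\phi_j}{\phi_j}_k$ is
nonnegative, and on $\Omega$ it is at least $1-2t/(\mu_j+t)$. Hence
$\ip{V\phi_j}{\phi_j}\ge c$ whenever $\mu_j\ge3t$. For $t\le\rho_0$ and large
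$n$ there are at least $cD$ such indices.
\end{proof}

\begin{lemma}\label{le:norm}
If $t=\rho_0$ and $S/(N\log n)\to\infty$, then $\Var\|\zeta\|_2^2=o(N^2)$.
\end{lemma}

\begin{proof}
Put $\zeta^0=\sqrt S(L+t)^{-1}Z_1$. The identity
$M-(L+t)^{-1}=M(L-\hat L)(L+t)^{-1}$ gives
\[
  \|\sqrt SMZ_1-\zeta^0\|_2\le\Gamma\Delta\sqrt S\,\|Z_1\|_* .
\]
Given the design, the fourth moment of $\sqrt S\|Z_1\|_*$ is at most $CN^2$, by
\eqref{eq:four}. Lemma~\ref{le:design} shows that $\E(\Gamma\Delta)^4\to0$.
Together with \eqref{eq:Z2}, this yields $\E\|\zeta-\zeta^0\|_2^4=o(N^2)$. By
Cauchy--Schwarz and Lemma~\ref{le:mom},
$\E(\|\zeta\|_2^2-\|\zeta^0\|_2^2)^2=o(N^2)$.

Now $\zeta^0=S^{-1/2}\sum_iY_i$, where the $Y_i=\varepsilon_i(L+t)^{-1}k_i$ are
i.i.d.\ and centred. They satisfy $\E\|Y_1\|_2^4\le CN^2$ and
$\E\ip{Y_1}{u}^2\le\bar\sigma^2\|u\|_2^2$. Therefore
\[
  \Var\|\zeta^0\|_2^2\le S^{-1}\E\|Y_1\|_2^4+2\,\E\ip{Y_1}{Y_2}^2
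  \le C(N^2/S+N)=o(N^2).\qedhere
\]
\end{proof}

From now on, $\zeta_{p,t}$ is the copy of $\zeta$ on block $p$ at penalty $t$,
and
\[
  \xi_t=\bar f_t-\E\bar f_t=(nP)^{-1/2}\sum_p\zeta_{p,t}.
\]
We separate the diagonal and off-diagonal terms of $\|\xi_t\|_2^2$, which are
uncorrelated. Lemma~\ref{le:mom} then gives
\begin{equation}\label{eq:xi}
  \E\ip{\xi_t}{u}^2\le\frac{C\|u\|_2^2}{n},\qquad
  \E\,n\|\xi_t\|_2^2=\tr V\le CD,\qquad
  \Var\bigl(n\|\xi_t\|_2^2\bigr)\le\frac{\Var\|\zeta\|_2^2}{P}+CD .
\end{equation}

\section{Proof of Theorem~\ref{th:old}}\label{app:old}

We drop the index $\rho_0$. Recall that $\tr V\asymp\tr V^2\asymp N$ and
$n\|b\|_2^2\asymp\sqrt N\theta_n\le CN$. By \eqref{eq:xi} and
Lemma~\ref{le:norm},
\begin{equation}\label{eq:real}
  n\ell=\tr V+n\|b\|_2^2+\frac1P\sum_{p\ne q}\ip{\zeta_p}{\zeta_q}
  +O_\PP(\sqrt n\,\|b\|_2)+o_\PP(N/\sqrt P).
\end{equation}
Suppose that $P$ is bounded along a subsequence. There \eqref{eq:real} gives
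$\PP(\ell=0)\to0$, while $\PP^\sharp(\bar f^\sharp=\bar f)\ge P!/P^P$. So
$\mathrm R^\sharp$ does not tend to zero. We may therefore assume that
$P\to\infty$. Put
\[
  \varsigma^2=2\tr V^2+\frac{2(\tr V)^2}{P},\qquad
  a_n=\frac{2\tr V^2}{\varsigma^2},\qquad
  \vartheta_n=\frac{n\|b\|_2^2}{\varsigma}.
\]

\emph{The bootstrap law.} Let $1+w_p$ be the number of times block $p$ is drawn.
Since $\sum_pw_p=0$,
\[
  n\|\bar f^\sharp-\bar f\|_2^2=\frac1P\Bigl\|\sum_pw_p\zeta_p\Bigr\|_2^2 .
\]
By Lemma~\ref{le:norm} and $\E w_1^4\le C$, the sum
$P^{-1}\sum_pw_p^2(\|\zeta_p\|_2^2-\tr V)$ has second moment $o(N^2/P)$. Hence,
under the joint law of data and weights,
\[
  T(w):=\frac{n\|\bar f^\sharp-\bar f\|_2^2-\tr V}{\varsigma}
  =\sqrt{a_n}\,G(w)+\sqrt{1-a_n}\,\chi(w)+o_\PP(1),
\]
where
\[
  G(w)=\frac{\sum_{p\ne q}w_pw_q\ip{\zeta_p}{\zeta_q}}{P\sqrt{2\tr V^2}},\qquad
  \chi(w)=\frac{\sum_pw_p^2-P}{\sqrt{2P}} .
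\]
By Lemma~\ref{le:pearson}, $\chi(w)$ is asymptotically standard normal.

Following Hoeffding \cite{Ho}, take an independent copy $w'$ of $w$. Fix $x,y$
with $x^2+y^2=1$. Let $A_{pq}=xw_pw_q+yw_p'w_q'$ for $p\ne q$, and $A_{pp}=0$.
We have
\[
  \sum_pw_p^2=P+O_\PP(\sqrt P),\qquad\sum_pw_p^4=O_\PP(P),\qquad
  \E\Bigl(\sum_pw_pw_p'\Bigr)^2=P-1 .
\]
It follows that $\|A\|_F^2=P^2(1+o_\PP(1))$ and
$\sum_p(A^2)_{pp}^2=O_\PP(P^3)$. Apply Lemma~\ref{le:clt} conditionally on
$(w,w')$, with $D=N$ and $\tr A^4\le\|A\|_F^4$. It shows that the conditional
law of $xG(w)+yG(w')$ tends to $\mathcal N(0,1)$ in probability. By
characteristic functions,
\[
  \bigl(G(w),G(w'),\chi(w),\chi(w')\bigr)\Rightarrow\mathcal N(0,I_4),
  \qquad\text{and so}\qquad
  \bigl(T(w),T(w')\bigr)\Rightarrow\mathcal N(0,I_2).
\]
Thus $F(z)=\PP^\sharp(T(w)\le z)$ satisfies $\E F(z)\to\Phi(z)$ and
$\E F(z)^2\to\Phi(z)^2$. By monotonicity, $\sup_z|F(z)-\Phi(z)|\to0$ in
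probability.

\emph{The true law.} Pass to any subsequence along which $a_n\to a\in[0,1]$ and
$\vartheta_n\to\vartheta\in[0,\infty]$. Note that
$\sqrt n\|b\|_2/\varsigma=(\vartheta_n/\varsigma)^{1/2}$ and
$\varsigma\to\infty$. Apply Lemma~\ref{le:clt} to the sum in \eqref{eq:real}.
If $\vartheta<\infty$, we obtain
$(n\ell-\tr V)/\varsigma\Rightarrow\mathcal N(\vartheta,a)$. If
$\vartheta=\infty$, this ratio tends to $+\infty$ in probability.

Consequently, $\mathrm R^\sharp\to0$ in probability if and only if $a_n\to1$ and
$\vartheta_n\to0$. The first condition is equivalent to $P/N\to\infty$, and
under it $\vartheta_n\asymp\theta_n$. The statements on coverage follow because
the $\beta$-quantile of $F$ tends to $\Phi^{-1}(\beta)$ in probability. \qed

\section{Proof of Theorems~\ref{th:main} and~\ref{th:size}}\label{app:new}

We may assume that $\delta$ is smaller than a suitable constant, since otherwise
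Theorem~\ref{th:main} is trivial. Then $P$ and $n$ are large.
Appendix~\ref{app:local} applies to every $t\in\G\cup\{\lambda\}$, because
$D(t)\le J$. Put
\[
  \tau=\sqrt J/n,\qquad\kappa_\rho=1+\|b_\rho\|_2^2/\rho_0 .
\]
The definitions and the bounds $N\le J\le N^{3/2}$ give
\begin{equation}\label{eq:par}
  \gamma\tau=\lambda+\frac JS\sqrt{\lambda\rho_0}\le2\delta^2\rho_0,\qquad
  \tau\le N^{-1/4}\rho_0,\qquad\frac1J\le\frac1N\le\frac NJ\le\delta^4 .
\end{equation}

Let $A_{pq}=2$ if the blocks $p\ne q$ form a pair, let $A_{pq}=1$ for all other
$p\ne q$, and let $A_{pp}=0$. Since
$d_{j,t}=(\zeta_{2j-1,t}-\zeta_{2j,t})/\sqrt{nP}$, the diagonal terms cancel in
\[
  U(t,t'):=\ip{\xi_t}{\xi_{t'}}-\sum_j\ip{d_{j,t}}{d_{j,t'}}
  =\frac1{nP}\sum_{p\ne q}A_{pq}\ip{\zeta_{p,t}}{\zeta_{q,t'}} .
\]
The leading terms in the real and the bootstrap world will be
\[
  W=-U(\lambda,\lambda),\qquad
  W^\flat=-\sum_{j\ne l}e_je_l\ip{d_{j,\lambda}}{d_{l,\lambda}} .
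\]

\begin{lemma}\label{le:exp}
For every $\rho\in\G$,
\[
  \ell_\rho-\hat\ell_\rho=W+\alpha_\rho+E_\rho,\qquad
  \ell^\flat_\rho-\hat\ell_\rho=W^\flat+E^\flat_\rho,
\]
where $\alpha_\rho$ is deterministic and
\[
  |\alpha_\rho|\le C\gamma\tau\kappa_\rho,\qquad
  \E E_\rho^2\le C\kappa_\rho^2N/n^2,\qquad\E(E^\flat_\rho)^2\le CN/n^2 .
\]
The expectations are over all sources of randomness.
\end{lemma}

\begin{proof}
We have $\hat\ell_\rho=\pi_mG$, where
$G=(\bar f_\rho-\bar f_\lambda)^2+\sum_j(2d_{j,\rho}-d_{j,\lambda})d_{j,\lambda}$.
Substituting $\bar f_t-f^*=b_t+\xi_t$ into \eqref{eq:id} gives the first
expansion, with
\begin{align*}
  \alpha_\rho&=2\ip{b_\rho}{b_\lambda}-\|b_\lambda\|_2^2,\\
  E_\rho&=2\ip{b_\rho-b_\lambda}{\xi_\lambda}+2\ip{b_\lambda}{\xi_\rho}
  +2U(\rho,\lambda)+(\pi-\pi_m)G .
\end{align*}
Lemma~\ref{le:bias} with $t=\lambda$ and $u=b_\rho$ gives
\[
  |\alpha_\rho|\le C\bigl(\lambda+(J/S)\sqrt\lambda\,\|b_\rho\|_2\bigr)
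  \le C\gamma\tau\kappa_\rho .
\]
By \eqref{eq:xi}, the two linear terms of $E_\rho$ have second moment at most
$C\rho_0\kappa_\rho/n=C\kappa_\rho N/n^2$. In $U(\rho,\lambda)$, summands with
different unordered pairs $\{p,q\}$ are uncorrelated. Hence, by
Lemma~\ref{le:mom},
\[
  \E U(\rho,\lambda)^2\le Cn^{-2}\,\E\ip{\zeta_{1,\rho}}{\zeta_{2,\lambda}}^2
  \le Cn^{-2}\,\E\|\zeta_{1,\rho}\|_2^2\le CN/n^2 .
\]

The last term of $E_\rho$ has second moment at most $m^{-1}\E\,\pi G^2$. Put
$u=b_\rho-b_\lambda$. Then $\|u\|_k\le2B$ and
$\|u\|_2^2\le C\rho_0\kappa_\rho$. By \eqref{eq:sup} at $t=\rho_0$,
$\|u\|_\infty^2\le CN\rho_0\kappa_\rho$, and therefore
$\pi u^4\le C\kappa_\rho^2N^3/n^2$. For $t\in\{\rho,\lambda\}$ and every $x$,
Lemma~\ref{le:mom} gives
\[
  \E\,\xi_t(x)^4+\E\Bigl(\sum_jd_{j,t}(x)^2\Bigr)^2\le CJ^2/n^2\le CN^3/n^2 .
\]
Here we used \eqref{eq:four} for the first term and Minkowski's inequality for
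the second. Thus $\E\,\pi G^2\le C\kappa_\rho^2N^3/n^2$. Since $m\ge N^2$, the
bound on $E_\rho$ follows.

In the bootstrap world, $\ell^\flat_\rho-\hat\ell_\rho=\pi_mG^\flat$ with
$G^\flat=\sum_{j\ne l}e_je_l(2d_{j,\rho}-d_{j,\lambda})d_{l,\lambda}$. So
\[
  E^\flat_\rho=2\sum_{j\ne l}e_je_l\ip{d_{j,\rho}}{d_{l,\lambda}}
  +(\pi_m-\pi)G^\flat .
\]
The first sum is bounded in the same way as $U(\rho,\lambda)$. The products
$e_je_l$, $j<l$, are orthonormal, and different pairs of blocks are independent.
This gives $\E\,G^\flat(x)^2\le CQ^2(J/(nP))^2\le CN^3/n^2$ for every $x$.
Dividing by $m$ completes the proof.
\end{proof}

The remainders are large at penalties with a large bias. The next lemma shows
that such penalties are not selected.

\begin{lemma}\label{le:sel}
With probability at least $1-C\delta$,
\[
  |\ell_{\hat\rho}-\hat\ell_{\hat\rho}-W|\le C(\delta+\gamma)\tau
  \qquad\text{and}\qquad
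  \ell_{\hat\rho}\le\min_{\rho\in\G}\ell_\rho+C(\delta+\gamma)\tau .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{le:exp} and Chebyshev's inequality,
$|E_\rho|\le\delta\tau\kappa_\rho$ for all $\rho\in\G$, outside an event of
probability at most $C|\G|N/(J\delta^2)\le C\delta^2$. By \eqref{eq:xi},
$\|\xi_\rho\|_2^2\le C\rho_0$ for all $\rho\in\G$, outside an event of
probability at most
\[
  \frac{C}{N^2}\sum_{\rho\in\G}\Bigl(\frac{D(\rho)^2}{P}+D(\rho)\Bigr)
  \le C\Bigl(\frac1P+\frac1N\Bigr)\le C\delta .
\]
Here we summed geometric series. We work outside these two events.

The function $\tilde\ell_\rho=\hat\ell_\rho+W$ is minimized at $\hat\rho$. By
\eqref{eq:par} and the smallness of $\delta$,
\begin{equation}\label{eq:unif}
  |\tilde\ell_\rho-\ell_\rho|\le C(\delta+\gamma)\tau\kappa_\rho
  \le\rho_0\kappa_\rho/4\qquad\text{for all }\rho\in\G .
\end{equation}
Since $\ell_\rho\ge\|b_\rho\|_2^2/2-\|\xi_\rho\|_2^2$, both $\ell_\rho$ and
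$\tilde\ell_\rho$ are at least $\rho_0(\kappa_\rho/4-C)$. At $\rho=\rho_0$ both
are at most $C\rho_0$, because $\kappa_{\rho_0}\le C$. Hence $\kappa_\rho\le C$
at every minimizer of either function. Both claims follow from \eqref{eq:unif}
at these minimizers.
\end{proof}

Let $V$ now be the covariance operator of $\zeta_{1,\lambda}$, and put
$\varsigma^2=2n^{-2}\tr V^2$. By Lemma~\ref{le:mom}, $\varsigma\asymp\tau$.

\begin{lemma}\label{le:gauss}
We have $\sup_x|\PP(W\le x)-\Phi(x/\varsigma)|\le C\delta$. With probability at
least $1-C\delta$, we also have
$\sup_x|\PP^\flat(W^\flat\le x)-\Phi(x/\varsigma)|\le C\delta$.
\end{lemma}

\begin{proof}
We have $(A^2)_{pp}=P+2$ and $\|A\|_F^2=P(P+2)$, so
$\E W^2=\varsigma^2(1+2/P)$. By Lemma~\ref{le:clt} with $D=J$, the standardized
$W$ is within $C(P^{-1/2}+J^{-1/2})$ of $\mathcal N(0,1)$ in Kolmogorov
distance. This proves the first claim.

The vectors $\eta_j=(\zeta_{2j-1,\lambda}-\zeta_{2j,\lambda})/\sqrt2$ are
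i.i.d.\ and centred, with covariance $V$. Let $H_{jl}=\ip{\eta_j}{\eta_l}$ for
$j\ne l$, and $H_{jj}=0$. Then
\[
  W^\flat=-\frac1{nQ}\sum_{j\ne l}H_{jl}e_je_l,\qquad
  \E^\flat(W^\flat)^2=\frac{2\|H\|_F^2}{n^2Q^2}.
\]
We have $\E H_{12}^2=\tr V^2\asymp J$ and
$\E H_{12}^4\le C\,\E\|\eta_1\|_2^4\le CJ^2$. Entries with disjoint index pairs
are independent, so
\[
  \E\|H\|_F^2=Q(Q-1)\tr V^2,\qquad\Var\|H\|_F^2\le CQ^3J^2 .
\]
In $\tr H^4=\sum H_{j_1j_2}H_{j_2j_3}H_{j_3j_4}H_{j_4j_1}$, a term with four
distinct indices has mean $\tr V^4\le CJ$. There are at most $2Q^3$ other
nonzero terms. By H\"older's inequality, each has mean at most $\E H_{12}^4$.
Hence $\E\tr H^4\le C(Q^4J+Q^3J^2)$. By the Chebyshev and Markov inequalities,
\[
  \Bigl|\frac{\|H\|_F^2}{Q(Q-1)\tr V^2}-1\Bigr|\le\delta
  \qquad\text{and}\qquad\tr H^4\le\delta^2Q^4J^2
\]
outside an event of probability at most $C(P^{-1}+J^{-1})/\delta^2\le C\delta$.
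When these bounds hold, $\E^\flat(W^\flat)^2=\varsigma^2(1+O(\delta))$. Apply
Lemma~\ref{le:clt} to the scalar variables $e_j$, with $D=1$. Since
$\sum_j(H^2)_{jj}^2\le\tr H^4$, the error is at most
$C(\tr H^4)^{1/2}/\|H\|_F^2\le C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $T=\ell_{\hat\rho}-\hat\ell_{\hat\rho}$ and
$T^\flat=\ell^\flat_{\hat\rho}-\hat\ell_{\hat\rho}$. The function $\Phi$ is
Lipschitz and $\varsigma\asymp\tau$. So Lemmas~\ref{le:sel} and~\ref{le:gauss}
give
\begin{equation}\label{eq:T}
  \sup_x|\PP(T\le x)-\Phi(x/\varsigma)|\le C(\delta+\gamma).
\end{equation}
By Lemma~\ref{le:exp},
\[
  \E\,\PP^\flat\Bigl(\max_{\rho\in\G}|E^\flat_\rho|>\delta\tau\Bigr)
  \le\frac{C|\G|N}{J\delta^2}\le C\delta^2 .
\]
Hence the bootstrap probability on the left is at most $\delta$, except with
probability $C\delta$. Combining this with Lemma~\ref{le:gauss}, we find a
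constant $C_1$ such that, with probability at least $1-C\delta$,
\begin{equation}\label{eq:Tb}
  \sup_x|\PP^\flat(T^\flat\le x)-\Phi(x/\varsigma)|\le C_1\delta .
\end{equation}
The bound on $\mathrm R^\flat$ follows from \eqref{eq:T} and \eqref{eq:Tb}.

Set $\Phi^{-1}=-\infty$ on $(-\infty,0]$ and $\Phi^{-1}=+\infty$ on
$[1,\infty)$. On the event \eqref{eq:Tb},
\begin{equation}\label{eq:q}
  \varsigma\,\Phi^{-1}(\beta-C_1\delta)\le q^\flat_\beta-\hat\ell_{\hat\rho}
  \le\varsigma\,\Phi^{-1}(\beta+C_1\delta).
\end{equation}
Now $f^*\in\mathcal C_\beta$ if and only if
$T\le q^\flat_\beta-\hat\ell_{\hat\rho}$. Applying \eqref{eq:T} at the two
deterministic endpoints in \eqref{eq:q} proves the coverage bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}]
The claim on $\ell_{\hat\rho}$ is contained in Lemma~\ref{le:sel}. Write
$q^\flat_\beta=\ell_{\hat\rho}-T+(q^\flat_\beta-\hat\ell_{\hat\rho})$. The last
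term is $O_\PP(\tau)$ by \eqref{eq:q}. Also $T=O_\PP((1+\gamma)\tau)$, by
Lemma~\ref{le:sel} and $\E W^2\le C\tau^2$. By \eqref{eq:par},
$(1+\gamma)\tau=o(\rho_0)$. Finally, \eqref{eq:xi} and Lemma~\ref{le:mom} give
\[
  n\ell_{\rho_0}\ge cN-O_\PP(\sqrt N+N/\sqrt P).
\]
So $\ell_{\rho_0}\ge c\rho_0$ with probability tending to one, which proves the
last claim.
\end{proof}

\section{Technical Results}

For independent centred elements $Y_i$ of a Hilbert space, expanding the fourth
power gives
\begin{equation}\label{eq:four}
  \E\Bigl\|\sum_iY_i\Bigr\|^4\le\sum_i\E\|Y_i\|^4
  +3\Bigl(\sum_i\E\|Y_i\|^2\Bigr)^2 .
\end{equation}
All the normal approximations of quadratic forms above come from the following
lemma.

\begin{lemma}\label{le:clt}
Let $\zeta_1,\dots,\zeta_P$ be i.i.d.\ centred elements of a separable Hilbert
space, with covariance $V$. Suppose that for some $K,D\ge1$ and all $u$,
\[
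  \E\ip{\zeta_1}{u}^4\le K\|u\|^4,\qquad\E\|\zeta_1\|^4\le KD^2,\qquad
  \tr V^2\ge D/K .
\]
Let $A\ne0$ be a symmetric matrix with zero diagonal, and put
$U=\sum_{p\ne q}A_{pq}\ip{\zeta_p}{\zeta_q}$. Then $\E U^2=2\|A\|_F^2\tr V^2$
and
\[
  \sup_x\bigl|\PP\bigl(U\le x\sqrt{\E U^2}\bigr)-\Phi(x)\bigr|
  \le\frac{C_K}{\|A\|_F^2}
  \Bigl(\sum_p(A^2)_{pp}^2+\frac{\tr A^4}{D}\Bigr)^{1/2},
\]
where $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}
The variance formula follows from the orthogonality of different unordered
pairs. In the notation of Lemma~\ref{le:ps},
$\nabla_pU=2\ip{\zeta_p}{\sum_qA_{pq}\zeta_q}$. By the assumptions and
\eqref{eq:four}, $\E(\nabla_pU)^4\le C_KD^2(A^2)_{pp}^2$. Moreover,
\[
  \sum_p\E_p(\nabla_pU)^2=4\sum_{p,q}(A^2)_{pq}\ip{V\zeta_p}{\zeta_q}.
\]
The diagonal and off-diagonal parts of this sum are uncorrelated. We have
$\|V\|\le\sqrt K$ and $\tr V^4\le C_KD$. So the variance of the sum is at most
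\[
  16\sum_p(A^2)_{pp}^2\,\E\ip{V\zeta_1}{\zeta_1}^2+32\tr A^4\,\tr V^4
  \le C_K\Bigl(D^2\sum_p(A^2)_{pp}^2+D\tr A^4\Bigr).
\]
Apply Lemma~\ref{le:ps} to $U/\sqrt{\E U^2}$ and use $\E U^2\ge2D\|A\|_F^2/K$.
\end{proof}

The next lower bound is well known in the Gaussian sequence model \cite{CL,RV}.
We verify it in the present model by Ingster's mixture argument \cite{IS}.

\begin{lemma}\label{le:lower}
Let the noise be standard normal and independent of the design, and let
$\beta>1/2$. Let $\mathcal C$ be any data-dependent $L_2(\pi)$-ball, with radius
$\hat r$, such that
$\liminf_n\inf_{\|f\|_k\le B}\PP_f(f\in\mathcal C)\ge\beta$. Then for some
$c_\beta>0$,
\[
  \liminf_n\PP_0\bigl(\hat r\ge c_\beta n^{-2s/(4s+1)}\bigr)\ge\beta-1/2 .
\]
\end{lemma}

\begin{proof}
Let $J_0=\lceil n^{2/(4s+1)}\rceil$ and $a^2=\alpha/(n\sqrt{J_0})$, with
$\alpha>0$ small. For uniform signs $\theta_j$, put
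$g_\theta=a\sum_{j\le J_0}\theta_j\phi_j$. Then
$\|g_\theta\|_2^2=\alpha\sqrt{J_0}/n$ and $\|g_\theta\|_k^2\le C\alpha\le B^2$.
In particular $\|g_\theta\|_\infty\le C$.

Assumption~\ref{as:lev} gives $\sum_{j\le J_0}\phi_j(x)^2\le CJ_0$, so
$\E_\theta\,\pi g_\theta^4\le CJ_0/n^2$. Hence the set
$\Theta=\{\theta:n\,\pi g_\theta^4\le\sqrt{J_0/n}\}$ has probability tending to
one. Let $\Lambda$ be the likelihood ratio, with respect to $\PP_0$, of the
uniform mixture of the laws $\PP_{g_\theta}$ over $\Theta$. We use
$e^x\le1+x+Cx^2$ for bounded $x$ to get
\[
  \E_0\Lambda^2=\frac1{|\Theta|^2}\sum_{\theta,\theta'\in\Theta}
  \bigl(\pi e^{g_\theta g_{\theta'}}\bigr)^n
  \le(1+o(1))\,\E_{\theta,\theta'}\,e^{na^2\sum_j\theta_j\theta_j'}
  \le(1+o(1))\,e^{\alpha^2/2}.
\]
For small $\alpha$ and large $n$, the total variation distance between the
mixture and $\PP_0$ is therefore at most $\beta-1/2$. So under $\PP_0$ the ball
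contains some $g_\theta$ with probability at least $1/2-o(1)$. It contains $0$
with probability at least $\beta-o(1)$. When both events occur,
$2\hat r\ge(\alpha\sqrt{J_0}/n)^{1/2}$.
\end{proof}

\section{Tools}

We state the three published results used in the proofs. In this appendix $C$ is
an absolute constant.

\subsection{Berry--Esseen bound for degenerate $U$-statistics}

\begin{lemma}[Privault and Serafin \cite{PS}, Theorem~6.3 of the arXiv version,
order two]\label{le:ps}
Let $Z_1,\dots,Z_P$ be independent, and let $\E_p$ denote integration over $Z_p$
only. Let $U=\sum_{p<q}h_{pq}(Z_p,Z_q)$, where $\E_ph_{pq}=\E_qh_{pq}=0$.
Suppose that $\E U^2=1$ and $\E U^4<\infty$, and put $\nabla_pU=U-\E_pU$. Then
\[
  \sup_x|\PP(U\le x)-\Phi(x)|
  \le C\Bigl(\Var\sum_p\E_p(\nabla_pU)^2\Bigr)^{1/2}
  +C\Bigl(\sum_p\E(\nabla_pU)^4\Bigr)^{1/2}.
\]
\end{lemma}

A random element of a separable Hilbert space is, in law, a measurable function
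of a uniform variable. The lemma therefore applies to such elements.

\subsection{Central limit theorem for Pearson's statistic}

\begin{lemma}[Morris \cite{Mo}]\label{le:pearson}
Let $(1+w_1,\dots,1+w_P)$ be multinomial with $P$ trials and equal cell
probabilities. Then $(\sum_pw_p^2-P)/\sqrt{2P}\Rightarrow\mathcal N(0,1)$ as
$P\to\infty$.
\end{lemma}

\subsection{Bernstein inequality for operators}

\begin{lemma}[Tropp \cite{Tr}, Theorem~7.7.1; Minsker \cite{Mi} for Hilbert
spaces]\label{le:bern}
Let $Y_1,\dots,Y_S$ be i.i.d.\ centred self-adjoint Hilbert--Schmidt operators.
Suppose that $\|Y_1\|\le a$ and $\E Y_1^2\preceq\Sigma$ for a trace-class
operator $\Sigma\ne0$. Then for all $x>0$,
\[
  \PP\Bigl(\Bigl\|\frac1S\sum_iY_i\Bigr\|>x\Bigr)
  \le C\,\frac{\tr\Sigma}{\|\Sigma\|}
  \exp\Bigl(-\frac{Sx^2/2}{\|\Sigma\|+ax/3}\Bigr).
\]
\end{lemma}

The cited statements assume that $x\ge(\|\Sigma\|/S)^{1/2}+a/(3S)$. For smaller
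$x$ the exponent is bounded, so the inequality holds once $C$ is large enough.

\end{document}
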